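# Plug-and-Play PI Valve Laws for District Heating Networks: An Exact Characterization and a Sharp Backflow Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent passivity-based design for district heating networks (DHNs) drives each control valve by a PI controller acting on $|q|q(q-q^*)$ rather than on the flow error $q-q^*$. We ask which error laws can serve this purpose. We use a lumped hydraulic model with saturating valves and anti-windup, and require global asymptotic stability for all networks, valve characteristics and gains. For equilibria with forward flow through every valve, a normalized law qualifies if and only if it lies between the ordinary error and the modified one. For arbitrary equilibria, it must also be nonzero at zero flow and obey mirrored bounds around a reverse flow $-\beta q^*$. The ordinary and the modified law both fail this test and admit periodic solutions in suitably tuned networks, whereas $|q|-q^*$ passes. The possible values of $\beta$ fill exactly the interval $[1/\beta_*,\beta_*]$, where $\beta_*=9+6\sqrt3$. A plug-and-play law must therefore regulate backflow, and to at least $5.15\%$ of the setpoint. The same constant limits how tightly any equilibrium-independent passive valve with finite stem speed can block backflow, whatever its controller.

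## I. Introduction

In a DHN with distributed pumps, the pressure across a consumer's valve depends on units that the consumer knows nothing about. It may become too small for the desired flow, and it may change sign. A plug-and-play valve controller should preserve hydraulic stability regardless.

Strehle et al. [1] obtain modular stability by making every subsystem equilibrium-independent passive (EIP) [2]. Their valve controller has an unusual feature. Following [3], it integrates $|q|q(q-q^*)$, a function that vanishes at zero flow and closes the valve under backflow. Their stability theorem assumes a positive differential pressure across each valve at all times, and saturation is examined only by simulation. It is thus natural to ask how much of this law is dictated by the physics. Would the ordinary error do equally well? What should the valve do when the flow reverses?

The literature we know does not answer these questions. The decentralized designs in [4], [5] actuate pumps. Agner and Rantzer [6] prove global stability of anti-windup PI control for a static, monotone interconnection, which they apply to valves in tree-shaped DHNs. Taha and Kazma [7] analyze local stability of water networks with inertia, and Bagagiolo et al. [8] study hysteresis and chattering of one-way valves.

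Necessity of passivity has been studied for linear systems [9], for nonlinear systems facing a specially constructed passive environment [10], and for classes of input-output maps [11]. In these results the environment ranges over general passive systems. They do not show that a nonpassive valve can be destabilized by pipes, pumps and other valves.

### A. Contributions

We consider saturating PI valves with anti-windup in the network model of [1]. A law is required to work for all networks, valve characteristics and gains.

Firstly, we determine all laws that globally stabilize every equilibrium with forward valve flows (Theorem 1). The law of [1] is the largest of them, and the ordinary error is the smallest.

Secondly, we determine all laws that globally stabilize every equilibrium (Theorem 2). The valve can neither shut nor stay open under all backflows: it must regulate to a second, negative setpoint. The main tool for necessity is a construction of exact periodic solutions in radial DHNs.

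Thirdly, we find the exact range of the second setpoint (Theorem 3). The same threshold applies to EIP valves with arbitrary controllers, provided that the stem speed is finite (Theorem 4).

## II. Hydraulic Modeling

### A. Network and Pumps

A DHN is a weakly connected digraph with incidence matrix $B$, where $B_{ji}=1$ if edge $i$ enters node $j$ and $B_{ji}=-1$ if it leaves $j$. The edges are distributed generation units (DGUs), consumers, pipes and mixing connections. Their flows $q_i$ and the node pressures $p_j$ satisfy

$$J_i\dot q_i=-(B^\top p)_i-\lambda_i(q_i)+p_{\mathrm P,i}-v_i. \tag{1}$$

Here $J_i>0$, and the friction $\lambda_i$ is $C^1$ and strictly increasing with $\lambda_i(0)=0$. The pump pressure $p_{\mathrm P,i}$ and the drop $v_i$ across a controlled valve are zero if the device is absent. A valve that is held open is counted in $\lambda_i$.

We use the closed-loop pumps of [1, Props. 2 and 3, App. B]. A pressure-controlled pump delivering the flow $q$ obeys

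$$J_{\mathrm P}\dot\chi=-R_{\mathrm P}\chi-(p_{\mathrm P}-p^*),\quad C_{\mathrm P}\dot p_{\mathrm P}=\chi-\xi-q,\quad Q\dot\xi=p_{\mathrm P}-p^*, \tag{2}$$

and a flow-controlled pump obeys

$$J_{\mathrm P}\dot\chi=-R_{\mathrm P}\chi-(1+K)p_{\mathrm P}-\xi,\quad C_{\mathrm P}\dot p_{\mathrm P}=\chi-q,\quad Q\dot\xi=q-q^*. \tag{3}$$

The parameters $J_{\mathrm P},R_{\mathrm P},C_{\mathrm P},Q$ are positive, and $\kappa:=Q(1+K)-C_{\mathrm P}>0$ in (3). A negative $p^*$ on a pipe describes a booster mounted in reverse.

A capacitive node satisfies $C_j\dot p_j=(Bq)_j$ with $C_j>0$, and a simple junction satisfies $(Bq)_j=0$. At a pressure holding node, $p_j$ is the pressure of a pump (2) delivering the flow $-(Bq)_j$.

**Assumption 1.** Each edge has at most one flow controller, that is, one controlled valve or one pump (3). Each node is joined to a pressure holding node by a path of edges without flow controllers.

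In [1], such paths are provided by a grid-forming DGU. Assumption 1 is part of our definition of a DHN. Eliminating the junction pressures as in [1, Sec. VI-B] leaves a locally Lipschitz ODE on the subspace where the junction balances hold. Global asymptotic stability (GAS) refers to this state space.

### B. Control Valves

Let $\mu(x)=|x|x$. For a valve with setpoint $q^*>0$ and flow capacity $C_{\mathrm v}>0$, put $x=q/q^*$ and $\Delta=(q^*/C_{\mathrm v})^2$. The controlled valve is

$$v=\Delta\,u\,\mu(x),\qquad u=\phi\big(r+K_{\mathrm P}g(x)\big),\qquad T_{\mathrm I}\dot r=g(x)-K_{\mathrm A}\,\mathrm{dz}(r), \tag{4}$$

with gains $T_{\mathrm I},K_{\mathrm A}>0$, $K_{\mathrm P}\ge0$, and $\mathrm{dz}(r)=r-\min\{\max\{r,0\},1\}$.

The *characteristic* $\phi$ is Lipschitz, equals $1$ on $(-\infty,0]$, increases strictly on $[0,1]$, and equals $\rho>1$ on $[1,\infty)$. The number $\sqrt\rho$ is the rangeability of the valve.

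The *law* $g:\mathbb R\to\mathbb R$ is locally Lipschitz and normalized by $g(1)=0$, $g'(1)=1$. Two laws play a special role:

$$g_-(x)=x-1,\qquad g_+(x)=\mu(x)(x-1).$$

They satisfy $g_-\le g_+$. A steady state of (4) has $g(\bar x)=K_{\mathrm A}\mathrm{dz}(\bar r)$ and $\bar u=\phi(\bar r)$. Hence

$$g(\bar x)<0\ \Rightarrow\ \bar u=1,\qquad g(\bar x)>0\ \Rightarrow\ \bar u=\rho. \tag{5}$$

**Remark 1.** With $g=g_+$, $\phi$ affine on $[0,1]$ and $K_{\mathrm A}=0$, system (4) is the controller of [1, Prop. 4] with saturated input, up to an affine change of $r$. We include the standard back-calculation term because the integrator otherwise winds up when the setpoint cannot be attained.

## III. Problem Formulation and Approach

An equilibrium of a DHN is *forward* if every controlled valve carries a positive flow. The setpoints need not be attained.

**Definition 1.** Consider all DHNs whose controlled valves use the law $g$, with arbitrary characteristics, gains, capacities and setpoints. The law is *forward plug-and-play* if every forward equilibrium of every such DHN is GAS. It is *plug-and-play* if every equilibrium of every such DHN is GAS.

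**Problem 1.** Determine both classes of laws.

The answer involves two conditions. The first is

$$x-1\ \le\ g(x)\ \le\ \mu(x)(x-1)\qquad\text{for all }x\in\mathbb R. \tag{F}$$

The second requires, for some $\beta,c>0$,

$$g(0)\ne0,\qquad -c\beta^2(x+\beta)\ \le\ g(x)\ \le\ c\,\mu(x)(x+\beta)\qquad\text{for all }x\in\mathbb R. \tag{R}$$

The inequalities in (R) say that a positive multiple of $x\mapsto g(-\beta x)$ satisfies (F).

### A. Approach

For sufficiency we follow the modular argument of [1]. Saturation is handled by integrating the monotone characteristic in the storage function, a familiar device (cf. [12]).

For necessity we start from a valve that delivers net oscillatory power along some periodic motion. It may still absorb power at individual harmonics. We therefore add valves that act as nonlinear capacitors and move power between harmonics, in the spirit of Manley and Rowe [13]. Pumps (2), used as resonators in a Foster-type series connection [14], then match the impedances. A fixed-point argument with a low/high frequency splitting, as in rigorous describing function theory [15], makes the solution exact.

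## IV. Modular Stability and Instability Analysis

**Lemma 1.** Consider a steady state of (4). Suppose either that (F) holds and $\bar x>0$, or that (F) and (R) hold. Then there is a $C^1$ function $S(r)\ge0$, vanishing exactly where $\phi(r)=\bar u$, such that

$$\dot S\le(q-\bar q)(v-\bar v).$$

*Proof.* See Appendix A. ∎

**Proposition 1.** If every controlled valve satisfies the hypothesis of Lemma 1 at an equilibrium of a DHN, then this equilibrium is GAS. Different valves may use different laws.

*Proof.* See Appendix B. ∎

Compared with [1, Thm. 1], this covers saturation, unknown characteristics and unattainable setpoints. It assumes nothing about pressures along trajectories.

**Remark 2.** If all laws satisfy (F) and (R) and every $\lambda_i$ maps onto $\mathbb R$, an equilibrium exists for all setpoints. This follows by the usual content minimization [16]. The steady-state relation of each valve is the subdifferential of a convex function $\Gamma_i\ge0$. Minimize $\sum_i(\int_0^{q_i}\lambda_i+\Gamma_i(q_i))$, plus the linear terms due to the pressure setpoints, subject to the flow balances away from the holding nodes and the setpoints of the pumps (3). The objective is coercive, the constraints are feasible by Assumption 1, and the multipliers give the remaining pressures.

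The next result provides the converse. Random variables only serve as a notation for weighted averages.

**Proposition 2.** Fix a law $g$, a characteristic $\phi$ and a point $\bar x$ with $g(\bar x)\ne0$. Let $\bar u$ be given by (5), let $u_0\in[1,\rho]$, and put

$$\Psi(x)=(x-\bar x)\big(u_0\mu(x)-\bar u\mu(\bar x)\big).$$

Suppose that a finitely valued random variable $X$ satisfies

$$\mathbb E\,g(X)=0,\qquad \mathbb E\,\Psi(X)<0. \tag{6}$$

Then some radial DHN with one DGU, whose controlled valves all use $g$ and $\phi$, has both an equilibrium and a periodic solution with nonconstant flows. The equilibrium is forward if $\bar x>0$.

*Proof.* See Appendix C. ∎

## V. Characterization of the Plug-and-Play Laws

**Theorem 1.** A law is forward plug-and-play if and only if it satisfies (F).

**Theorem 2.** A law is plug-and-play if and only if it satisfies (F) and, for some $\beta,c>0$, (R).

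*Proof.* See Appendix D for both theorems. ∎

Under (F) and (R), the law is negative on $(-\beta,1)$ and positive outside $[-\beta,1]$. In steady state the valve is thus fully open for small backflows, and it throttles larger ones to $-\beta q^*$ as far as its range permits. One would like $\beta$ to be small, so that the valve approximates a check valve. This is possible only up to a universal limit. Put

$$\beta_*=9+6\sqrt3\approx19.39,\qquad \frac1{\beta_*}=\frac{2\sqrt3-3}{9}\approx0.05157.$$

**Theorem 3.** A plug-and-play law with negative zero $-\beta$ exists if and only if $1/\beta_*\le\beta\le\beta_*$. For each such $\beta$, one example is

$$g_\beta(x)=\max\{x-1,\ -\sqrt\beta\,(x+\beta)\}. \tag{7}$$

*Proof.* See Appendix E. ∎

Within the EIP framework, a more elaborate controller with finite stem speed cannot avoid this threshold. Call a valve *passive at* $(\bar q,\bar v)$ if, for every smooth periodic flow, $\int_0^t(q-\bar q)(v-\bar v)$ is bounded below in $t$. An EIP valve has this property at each steady state.

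**Theorem 4.** Let $v=u\mu(q)/C_{\mathrm v}^2$, where $u(t)\in[1,\rho]$ is generated from the flow by an arbitrary controller with fixed initial state. Assume that $u$ is Lipschitz in time, with a constant depending only on a bound for $|q|$. Let the valve be passive at $(q_1,v_1)$ and at $(-q_2,-v_2)$, where $q_1,q_2,v_1,v_2>0$. If $q_2<q_1/\beta_*$, then

$$\frac{v_2}{v_1}\le\frac{(q_1+m)(q_2+\beta_*m)}{(q_1-\beta_*m)(m-q_2)}\qquad\text{for all }m\in(q_2,\ q_1/\beta_*). \tag{8}$$

The threshold is sharp: if $1/\beta_*\le q_2/q_1\le\beta_*$, no bound on $v_2/v_1$ holds independently of $\rho$.

*Proof.* See Appendix E. ∎

However tightly such a valve can close, it can hold the backflow at a given level below $q_1/\beta_*$ only against a bounded multiple of its forward pressure drop.

## VI. Examples

### A. Direction-Blind Laws

The laws $|x|-1$ and $(x^2-1)/2$ satisfy (F). They are even and nonzero at $0$, so they also satisfy (R) with $\beta=c=1$. Both are plug-and-play, and neither needs to know the direction of the flow. In contrast, (F) excludes every law that is bounded above, and every law that equals $\ln x$ near $x=1$.

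### B. The Two Extreme Laws under Backflow

**Corollary 1.** Let $g=g_-$ or $g=g_+$, and let $\phi$ be any characteristic with $\rho>600/7$. Then some radial DHN with valves (4) has a periodic solution with nonconstant flows. In particular, a rangeability of $10$ suffices.

*Proof.* We verify (6) with $\bar x=-b<0$.

For $g_-$ we have $\bar u=1$. Take $u_0=\rho$ and $X=1+bY$, where $Y$ equals $1/10$ and $-1/2$ with probabilities $5/6$ and $1/6$. Then $\mathbb E g_-(X)=0$, and as $b\to\infty$,

$$b^{-3}\,\mathbb E\Psi(X)\to\mathbb E[(Y+1)(\rho\mu(Y)+1)]=1-\frac{7\rho}{600}<0.$$

For $g_+$ we have $\bar u=\rho$. Take $u_0=1$ and $X=bY$ with $Y\in\{10,-2\}$, weighted so that $\mathbb Eg_+(X)=0$. As $b\to0$, the weights tend to $1/26$ and $25/26$, and

$$b^{-3}\,\mathbb E\Psi(X)=\mathbb E[(Y+1)(\mu(Y)+\rho)]\to\frac{1200-14\rho}{26}<0.\qquad∎$$

This does not contradict [1], which assumes positive differential pressures and has no anti-windup term.

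## VII. Conclusion

For saturating PI valves with anti-windup, we have found all laws that guarantee GAS independently of the network, the characteristics and the gains. Forward operation allows exactly the laws between the ordinary error and the modified passive output of [1]. Unrestricted operation also requires the valve to regulate backflow, at a level between $q^*/\beta_*$ and $\beta_*q^*$.

The destabilizing networks are specially tuned. They have many boosters, rigid junctions, large inertia, low friction, and auxiliary valves with weak anti-windup. They rule out a network-independent guarantee, but do not show that typical installations oscillate. We have not shown that their periodic solutions are attracting. Moreover, necessity in Theorems 1 and 2 uses arbitrarily large rangeabilities, so a fixed valve type may admit more laws.

## Appendix A: Proof of Lemma 1

Let $D=(x-\bar x)(\mu(x)-\mu(\bar x))\ge0$. The normalized supply $s=(q-\bar q)(v-\bar v)/(\Delta q^*)$ has the two representations

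$$s=(u-\bar u)\mu(x)(x-\bar x)+\bar uD=(u-\bar u)\mu(\bar x)(x-\bar x)+uD. \tag{9}$$

Suppose $u>\bar u$. Then $g(\bar x)\le0$ by (5), so either $0<\bar x\le1$, or (R) holds and $-\beta\le\bar x\le0$. In the first case,

$$\mu(x)(x-\bar x)=\bar xg_+(x)+(1-\bar x)|x|^3\ge\bar xg(x).$$

In the second, $\mu(x)(x-\bar x)$ is a convex combination of $\mu(x)(x-1)\ge g(x)$ and $\mu(x)(x+\beta)\ge g(x)/c$. Either way, $\mu(x)(x-\bar x)\ge\theta_+g(x)$ with a constant $\theta_+>0$.

Suppose $u<\bar u$. Then $g(\bar x)\ge0$, so either $\bar x\ge1$, or (R) holds and $\bar x\le-\beta$. In these two cases, respectively,

$$\mu(\bar x)(x-\bar x)\le\bar x^2(x-1)\le\bar x^2g(x),\qquad \mu(\bar x)(x-\bar x)\le-\bar x^2(x+\beta)\le\frac{\bar x^2}{c\beta^2}\,g(x).$$

Thus $\mu(\bar x)(x-\bar x)\le\theta_-g(x)$ with a constant $\theta_->0$.

If one sign of $u-\bar u$ cannot occur, set the corresponding constant to $1$. Let $\Theta(w)=\theta_+\max\{w,0\}+\theta_-\min\{w,0\}$. Then (9) gives

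$$s\ge\Theta(u-\bar u)\,g(x)\ge\Theta(\phi(r)-\bar u)\,g(x)\ge\Theta(\phi(r)-\bar u)\,T_{\mathrm I}\dot r.$$

The second inequality holds because $\Theta$ and $\phi$ are nondecreasing and $K_{\mathrm P}\ge0$. The third holds because $(\phi(r)-\bar u)\,\mathrm{dz}(r)\ge0$. Hence

$$S(r)=\Delta q^*T_{\mathrm I}\int_{\bar r}^r\Theta(\phi(w)-\bar u)\,dw$$

has the stated properties.

## Appendix B: Proof of Proposition 1

Tildes denote deviations from the equilibrium. For the pumps (2) and (3), use the storage functions of [1],

$$\tfrac12\big(J_{\mathrm P}\tilde\chi^2+C_{\mathrm P}\tilde p_{\mathrm P}^2+Q\tilde\xi^2\big),\qquad \tfrac12C_{\mathrm P}\tilde p_{\mathrm P}^2+\tfrac1{2\kappa}\big(QJ_{\mathrm P}\tilde\chi^2+(C_{\mathrm P}\tilde p_{\mathrm P}+Q\tilde\xi)^2\big).$$

Their derivatives are $-\tilde p_{\mathrm P}\tilde q-R'\tilde\chi^2$, with $R'=R_{\mathrm P}$ and $R'=QR_{\mathrm P}/\kappa$, respectively. Let $V$ be the sum of these functions, the valve storages, and all terms $\frac12J_i\tilde q_i^2$ and $\frac12C_j\tilde p_j^2$. The interconnection terms cancel, so

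$$\dot V\le-\sum_i\tilde q_i\big(\lambda_i(q_i)-\lambda_i(\bar q_i)\big)-\sum_{\text{pumps}}R'\tilde\chi^2. \tag{10}$$

*Boundedness.* The function $V$ bounds all states except the valve states $r$. These are bounded because $g(x)$ is bounded and $K_{\mathrm A}>0$.

*Stability.* A small initial deviation keeps $V$ small. Hence $S(r)$ and the deviations of all states other than $r$ stay small. While $|g(x)-g(\bar x)|\le\varepsilon$, the interval $\{r:|K_{\mathrm A}\mathrm{dz}(r)-g(\bar x)|\le\varepsilon\}$ is forward invariant. Thus $S(r)+|\mathrm{dz}(r)-\mathrm{dz}(\bar r)|$ stays small. This function is continuous and proper and vanishes only at $\bar r$, so $r$ stays near $\bar r$.

*Attractivity.* By LaSalle's principle and (10), an $\omega$-limit set consists of bounded complete solutions with $\tilde q\equiv0$ and $\tilde\chi\equiv0$. Along them, (2) gives $\tilde p_{\mathrm P}=\tilde\xi=0$, including at the holding nodes. Equation (1) on the edges without flow controllers, together with Assumption 1, gives $\tilde p=0$ at all nodes.

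On the remaining edges, (1) gives $\tilde p_{\mathrm P}=0$ for the pumps (3), whence $\tilde\xi=0$, and $\tilde v=0$ for the valves. Finally, each $r$ is a bounded complete solution of $T_{\mathrm I}\dot r=g(\bar x)-K_{\mathrm A}\mathrm{dz}(r)$, and every such solution is constant. If $g(\bar x)\ne0$, this forces $r=\bar r$. Otherwise $r\in[0,1]$ and $\bar x\neq0$, so $\tilde v=0$ yields $\phi(r)=\bar u$ and again $r=\bar r$.

## Appendix C: Proof of Proposition 2

For a $T$-periodic signal $y$, write $\langle y\rangle$ for its mean and $\hat y(n)=\langle ye^{-\mathrm in\omega t}\rangle$, where $\omega=2\pi/T$. For complex numbers, put $z\cdot z'=2\operatorname{Re}(z\overline{z'})$.

A *cycle* is a $T$-periodic solution $(q,r,v)$ of (4), with a bounded input $q$, in which $r$ leaves $[0,1]$ at some time. Its power at harmonic $n$ is $P_n=\hat v(n)\cdot\hat q(n)$. By Parseval's identity,

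$$\sum_{n\ge1}P_n=\langle qv\rangle-\langle q\rangle\langle v\rangle.$$

**Step 1: Cycles persist.** Since $\mathrm{dz}$ is nondecreasing, two solutions of (4) satisfy

$$\sup_{[0,T]}|r-r'|\le|r(0)-r'(0)|+\|g(x)-g(x')\|_{L^1}/T_{\mathrm I}.$$

For equal inputs, they approach each other at rate $K_{\mathrm A}/T_{\mathrm I}$ while both lie on the same side outside $[0,1]$. The period map is therefore a contraction near the initial value of a cycle. This holds uniformly over uniformly bounded inputs that are $L^1$-close to the given one.

Each such input thus has a cycle, whose state $r$ depends continuously on it in the supremum norm. Consequently, $v$ depends continuously on $q$, both in $L^2$ and in the supremum norm.

**Step 2: A cycle that delivers power.** Fix $q^*,\Delta,T_{\mathrm I},K_{\mathrm A}$, and let $\bar q,\bar r,\bar v$ be the steady state belonging to $\bar x$. By continuity we may assume $u_0=\phi(r_0)$ with $0<r_0<1$.

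Starting at $r_0$, apply each value of $X$ for a time proportional to its probability. If the total time is short, $r$ remains in $(0,1)$ and returns to $r_0$ by (6). If $K_{\mathrm P}>0$ is also small, $u$ remains close to $u_0$. The integral of $(q-\bar q)(v-\bar v)$ over this loop is then negative.

Build one period from three phases:

1. Repeat the loop a fixed number of times.
2. Hold $x=\bar x$ for a long time $\tau$. The supply is zero, and $r$ moves monotonically toward $\bar r\notin[0,1]$. After a bounded time, $r\notin[0,1]$ and $v=\bar v$.
3. Apply a constant $x'$ with $g(x')g(\bar x)<0$ until $r$ returns to $r_0$. Such an $x'$ exists near $1$. The duration and the supply of this phase are bounded independently of $\tau$ and of the number of loops.

Choose enough loops that the total supply is at most $-1$. As $\tau\to\infty$, both $\langle q-\bar q\rangle$ and $\langle v-\bar v\rangle$ are $O(1/T)$. Hence

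$$\sum_nP_n\le-1/T+O(1/T^2)<0.$$

Fix a large $\tau$ and replace $q$ by a Fejér mean of high degree $N\ge2$. By Step 1, we obtain a cycle of *valve 1* whose flow is a trigonometric polynomial of degree at most $N$, with

$$\sum_{n=1}^NP_n=-Nd<0$$

for some $d>0$. Its mean drop is as close to $\bar v$ as we wish.

**Step 3: Moving power between harmonics.** For $2\le n\le N$, let

$$\sigma(t)=a\Big(\cos\omega t-\cos\frac{\pi}{2n}\Big)+b\sin n\omega t.$$

Let $\pi_j$ be the power at harmonic $j$ of the pair $(\dot\sigma,\phi(\sigma))$. Only $\pi_1$ and $\pi_n$ can be nonzero, and

$$\pi_1+\pi_n=\langle\phi(\sigma)\dot\sigma\rangle=0,\qquad \pi_n=bn\omega\,\langle\phi(\sigma)\cos n\omega t\rangle.$$

For $b=0$, the last mean tends to $(\rho-1)/(\pi n)>0$ as $a\to\infty$. Fixing a large $a$ and then a small $b$, we can give $\pi_n$ either sign. Moreover, $\sigma$ leaves $[0,1]$ and $1<\langle\phi(\sigma)\rangle<\rho$.

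Take a valve with $T_{\mathrm I}=\eta$, $K_{\mathrm A}=\eta^2$ and $K_{\mathrm P}=1$. Apply $x=1+\eta(\dot\sigma+\nu)$ from $r(0)=\sigma(0)$. Because $g'(1)=1$, we have $r(t)\to\sigma(t)+\nu t$ as $\eta\to0$, uniformly for $t\in[0,T]$ and $|\nu|\le1$. The intermediate value theorem gives $\nu(\eta)\to0$ with $r(T)=r(0)$.

This is a cycle with $v/\Delta\to\phi(\sigma)$ uniformly. Its powers are $\Delta q^*\eta\,(\pi_j+o(1))$, and $\Delta<\langle v\rangle<\rho\Delta$ for small $\eta$. The product $\Delta q^*$ is free. We can therefore choose this *valve $n$* to have power arbitrarily close to $-d-P_n$ at harmonic $n$ and to $d+P_n$ at harmonic $1$. It has no power at other harmonics.

The total power of the $N$ valves is now close to $-d$ at every harmonic $n\le N$. Denoting their cycles by $(q_k,r_k,v_k)$, we have

$$\sum_{k=1}^N\hat v_k(n)\cdot\hat q_k(n)<0,\qquad 1\le n\le N. \tag{11}$$

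Put $F_k(n)=\sum_{l\le k}\hat q_l(n)$. Perturb the Fourier coefficients of order at most $N$ slightly, so that $\hat q_k(n)$ and $F_{k-1}(n)$ are linearly independent over $\mathbb R$ for all $2\le k\le N$ and $1\le n\le N$. By Step 1, all strict inequalities persist.

**Step 4: The network.** Take one pressure holding node $o=a_{N+1}$ and junctions $a_2,\dots,a_N$, and set $a_1=a_2$. Connect them by the following lines:

- For $2\le k\le N$, trunk line $k$ runs from $a_{k+1}$ to $a_k$. Trunk line $N$ begins with the DGU.
- For $1\le k\le N$, branch line $k$ runs from $a_k$ to $o$ through a consumer with valve $k$.

Each of the $2N-1$ lines is a series connection with $N$ pumps (2), total inertia $J$ and total friction $\varepsilon\mu(\cdot)$. All nodes except $o$ are simple junctions. Assumption 1 holds. The net flow into $o$ is zero, so its pump may remain at equilibrium.

Let $q$ and $v$ now denote the vectors of valve flows and drops. The line flows are $f=Aq$, where branch $k$ carries $q_k$ and trunk $k$ carries $q_1+\dots+q_k$. The matrix $A$ has full column rank. Eliminating the node pressures reduces (1) to

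$$v+A^\top w=0,\qquad w_e=J\dot f_e+\varepsilon\mu(f_e)-\sum_{\text{pumps on }e}p_{\mathrm P}. \tag{12}$$

Fix $n\le N$ and suppress it in the notation. By (11),

$$\delta:=-\frac1{2N-1}\sum_k\hat v_k\cdot\hat q_k>0.$$

By linear independence, there are $\Pi_2,\dots,\Pi_N\in\mathbb C$ with

$$\Pi_k\cdot\hat q_k=\hat v_k\cdot\hat q_k+\delta,\qquad \Pi_k\cdot F_{k-1}=\sum_{l<k}\hat v_l\cdot\hat q_l+(2k-3)\delta.$$

Set $\Pi_1=\Pi_2$ and $\Pi_{N+1}=0$. Define $W_e=\Pi_k-\hat v_k$ on branch $k$ and $W_e=\Pi_{k+1}-\Pi_k$ on trunk $k$. Then $A^\top W=-\hat v$, and $W_e\cdot\hat f_e=\delta$ on every line. Hence all the numbers

$$\zeta^0_{e,n}=W_e(n)/\hat f_e(n)$$

have positive real part. Fix $\gamma>0$ smaller than all these real parts.

**Step 5: Pumps as resonators.** A pump (2) driven by a periodic flow $f_e$ has a periodic solution with $\langle p_{\mathrm P}\rangle=p^*$ and, for $j\ge1$,

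$$\hat p_{\mathrm P}(j)=-\frac{\hat f_e(j)}{Y(\mathrm ij\omega)},\qquad Y(s)=C_{\mathrm P}s+\frac1{Qs}+\frac1{J_{\mathrm P}s+R_{\mathrm P}}.$$

Given $n\le N$ and $z\in\mathbb C$ with $1/z=\alpha+\mathrm i\alpha'$ and $\alpha>0$, choose

$$C_{\mathrm P}=C,\qquad R_{\mathrm P}=\frac1{2\alpha},\qquad J_{\mathrm P}=\frac{R_{\mathrm P}}{n\omega},\qquad \frac1Q=n\omega(Cn\omega-\alpha-\alpha').$$

These parameters are positive for large $C$, and $Y(\mathrm in\omega)=1/z$. For $j\ne n$ we have $|j-n^2/j|\ge1$, so

$$|Y(\mathrm ij\omega)|\ge C\omega-(2N+2)/|z|.$$

Let $\zeta$ satisfy $|\zeta_{e,n}-\zeta^0_{e,n}|\le\gamma$. Tune pump $n$ on line $e$ to $z=\zeta_{e,n}-\mathrm in\omega J$. The real part of $z$ has a positive lower bound independent of $J$ and $\zeta$. Without friction, the impedance of line $e$ at harmonic $j$ is therefore

$$\zeta_{e,j}+L_e(j)\quad(j\le N),\qquad \mathrm ij\omega J+L_e(j)\quad(j>N).$$

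Here $L_e(j)$ is continuous in $\zeta$, and $L_e(j)=O(1/C)$ uniformly in $j$, $J$ and $\zeta$. Write $L(j)=\operatorname{diag}(L_e(j))$.

**Step 6: An exact periodic solution.** We seek valve flows $q+h$. Here $h$ is real, continuous and $T$-periodic, has no harmonics of order $0,\dots,N$, and satisfies $\|h\|_\infty\le\varepsilon$. Let $v_h$ be the corresponding drops from Step 1, and put

$$G=v_h+\varepsilon A^\top\mu\big(A(q+h)\big),$$

with $\mu$ applied componentwise. Then $G\to v$ uniformly in $t$ and $h$ as $\varepsilon\to0$. Define a map $(h,\zeta)\mapsto(h',\zeta')$ by

$$\hat h'(j)=-\frac{(A^\top A)^{-1}\big[\hat G(j)+A^\top L(j)A\hat h(j)\big]}{\mathrm ij\omega J},\qquad j>N,$$

$$\zeta'_{e,j}=\zeta^0_{e,j}-L_e(j)-\frac{\big[A(A^\top A)^{-1}(\hat G(j)-\hat v(j))\big]_e}{\hat f_e(j)},\qquad 1\le j\le N.$$

Choose $\varepsilon$ so small that the last fraction has modulus at most $\gamma/2$. Choose $C$ so large that the pump parameters are positive and $|L_e(j)|\le\gamma/2$. Parseval's identity then gives $\|\dot h'\|_{L^2}=O(1/J)$, uniformly in $(h,\zeta)$. Since $h'$ has zero mean, $\|h'\|_\infty\le\varepsilon$ for large $J$.

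The map thus sends its closed convex domain into itself. It is continuous by dominated convergence, and its image is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point.

At this fixed point, (12) holds at every nonzero harmonic; for $j\le N$ this uses $A^\top W=-\hat v$. Give the trunk pumps any positive setpoints, and choose the branch setpoints so that (12) also holds in the mean. Then (12) holds almost everywhere. All its terms other than $JA^\top A(\dot q+\dot h)$ are continuous, so the solution is classical. It is nonconstant because $\hat q_k(1)\ne0$.

**Step 7: An equilibrium.** Near $\langle v_k\rangle$, each valve has a continuous branch of steady states with flow $\psi_k(y)$ at drop $y$. For $k\ge2$, take $\psi_k\equiv q_k^*$. For $k=1$, take $\psi_1(y)=q^*\mu^{-1}(y/(\Delta\bar u))$. This is valid because $\langle v_1\rangle$ is close to $\bar v$ and $g$ has constant sign near $\bar x$. Moreover, $\psi_1>0$ if $\bar x>0$.

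With the setpoints of Step 6, any solution $y$ of

$$y=\langle G\rangle-\varepsilon A^\top\mu\big(A\psi(y)\big)$$

gives an equilibrium with valve drops $y$. If $\varepsilon$ was chosen small enough, the right-hand side maps a fixed small closed ball around $\langle v\rangle$ into itself. Brouwer's theorem provides a solution, and the equilibrium is forward if $\bar x>0$.

## Appendix D: Proofs of Theorems 1 and 2

Sufficiency follows from Proposition 1. For necessity, we first extract two inequalities from Proposition 2.

Suppose that no $X$ satisfies (6). Constant $X$ show that $\Psi\ge0$ at the zeros of $g$. Two-valued $X$ show that

$$\frac{\Psi(x_2)}{g(x_2)}\le\frac{\Psi(x_1)}{g(x_1)}\qquad\text{whenever }g(x_2)<0<g(x_1).$$

Hence $\Psi\ge\theta g$ on $\mathbb R$ for some $\theta\in\mathbb R$.

Take $(\bar u,u_0)=(1,\rho)$ if $g(\bar x)<0$, and $(\bar u,u_0)=(\rho,1)$ if $g(\bar x)>0$. Divide by $\rho$ and let $\rho\to\infty$. The rescaled multipliers stay bounded, as is seen at two fixed points where $g$ has opposite signs. The same bound allows limits in $\bar x$. For a plug-and-play law we obtain

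$$\bar x\in\overline{\{g<0\}}\quad\Rightarrow\quad\exists\,\theta\ \ \forall x:\ \ \theta g(x)\le\mu(x)(x-\bar x), \tag{13}$$

$$\bar x\in\overline{\{g>0\}}\quad\Rightarrow\quad\exists\,\theta\ \ \forall x:\ \ \theta g(x)\ge\mu(\bar x)(x-\bar x). \tag{14}$$

For a forward plug-and-play law, both implications hold for $\bar x>0$.

*Theorem 1.* Both (13) and (14) apply at $\bar x=1$. Each inequality is an equality at $x=1$, so differentiation there gives $\theta=1$. This is (F).

*Theorem 2.* Let $g$ be plug-and-play. Then (F) holds by Theorem 1.

Consider first a single-loop DHN with one controlled valve. If $g(0)=0$, zero net pump pressure gives an equilibrium for every $r\in[0,1]$. If $g$ vanishes on an open interval, choose the pump pressure so that a nonzero point of that interval is an equilibrium with $r=1/2$. Nearby flows then also belong to equilibria. Both situations contradict GAS. Thus $g(0)\ne0$, and $\{g\ne0\}$ is dense.

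Suppose $g(-b)>0$ for some $b>0$. In (14) with $\bar x=-b$, points slightly to the left of $-b$ force $\theta>0$. Thus

$$g(x)\ge-c_1(x+b)\quad\text{for all }x,\text{ with some }c_1>0. \tag{15}$$

In particular, $g>0$ on $(-\infty,-b]$. It follows that $\{x<0:g(x)>0\}=(-\infty,-\beta)$ for some $\beta\in[0,\infty]$.

Combine (15) with $g\le g_+$ at $x=-2b$ and $x=1/2$. This gives $c_1\le4b(1+2b)$ and $c_1(b+\frac12)\ge\frac18$, which are incompatible for small $b$. Hence $\beta>0$.

Now let $0<b\le\beta$ be finite. Since $g\le0$ on $[-b,0]$ and $\{g\ne0\}$ is dense, (13) applies at $\bar x=-b$:

$$\theta g(x)\le\mu(x)(x+b). \tag{16}$$

At $x=-b/2$ the right-hand side is $-b^3/8$, so $\theta>0$. Using $g\ge g_-$ at $x=-b/2$ and $x=2$, we find $\theta(1+b/2)\ge b^3/8$ and $\theta\le4(2+b)$. Thus $b^3\le16(2+b)^2$, and $\beta<\infty$.

Finally, (14) also applies at $\bar x=-\beta$, again with $\theta>0$. Together with (16) for $b=\beta$, it gives

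$$-c_1(x+\beta)\le g(x)\le c\,\mu(x)(x+\beta)$$

with $c_1,c>0$. The outer functions agree at $-\beta$, so their derivatives agree there. Hence $c_1=c\beta^2$, which proves (R).

## Appendix E: Proofs of Theorems 3 and 4

**Lemma 2.** For $0<b\le\beta_*$ and all $x\in\mathbb R$,

$$\mu(x)(x+b)\ge b^{3/2}(x-1). \tag{17}$$

Moreover, there are a two-valued random variable $X_*$ and a number $M>0$ such that

$$\mathbb EX_*=1,\qquad\mathbb E\mu(X_*)=-M,\qquad\mathbb E|X_*|^3=\beta_*M. \tag{18}$$

*Proof.* With $x=\sqrt b\,z$, inequality (17) reads

$$1+|z|^3\ge\sqrt b\,(z-z|z|).$$

The right-hand side is positive only on $(0,1)$ and $(-\infty,-1)$. The map $z\mapsto-1/z$ exchanges these intervals and preserves the inequality. For $z\in(0,1)$ and $w=z+1/z>2$,

$$\Big(\frac{1+z^3}{z-z^2}\Big)^2=\frac{w^3-3w+2}{w-2}=\beta_*+\frac{(w-1-\sqrt3)^2(w+2+2\sqrt3)}{w-2}.$$

This proves (17). For $b=\beta_*$, equality holds at one negative and one positive value of $x$. The positive one exceeds $1$, since the left-hand side of (17) is positive there. Let $X_*$ take these two values and have mean $1$. Then $\mathbb E[\mu(X_*)(X_*+\beta_*)]=0$, which gives (18). ∎

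*Theorem 3.* Conditions (F) and (R) imply

$$x-1\le c\,\mu(x)(x+\beta),\qquad -c\beta^2(x+\beta)\le\mu(x)(x-1). \tag{19}$$

Averaging the first inequality over $x=X_*$ gives $0\le cM(\beta_*-\beta)$. Averaging the second over $x=-\beta X_*$ gives $0\le\beta^2M(\beta\beta_*-1)$. Hence $1/\beta_*\le\beta\le\beta_*$.

Conversely, let $\beta$ lie in this interval and put $c=\beta^{-3/2}$. The first inequality in (19) is (17) with $b=\beta$. The second becomes (17) with $b=1/\beta$ after replacing $x$ by $-\beta x$. Within each of (F) and (R), the lower bound lies below the upper bound because $\mu$ is increasing. Thus the maximum of the two lower bounds, which is $g_\beta$, lies below both upper bounds. It equals $x-1$ near $1$ and is negative at $0$. By Theorem 2, it is plug-and-play.

*Theorem 4.* Choose a $1$-periodic step function distributed as $X_*$. Let $\psi_\varepsilon$ be smooth, uniformly bounded, $1$-periodic functions converging to it in $L^1$ as $\varepsilon\to0$. Apply the flow

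$$q(t)=-m\,\psi_\varepsilon(t/\varepsilon).$$

During each period, $u$ changes by $O(\varepsilon)$. Over any whole number of periods, the means of $u\mu(q)$ and $u|q|^3$ therefore equal the products of the separate means, up to $O(\varepsilon)$.

Let the averaging time tend to infinity and then let $\varepsilon\to0$, along subsequences on which the mean of $u$ converges to some $U$. By (18), the means of $q$, $v$ and $qv$ tend to

$$-m,\qquad w:=Um^2M/C_{\mathrm v}^2,\qquad\beta_*mw,$$

respectively. Passivity makes both limiting mean supplies nonnegative:

$$\beta_*mw-q_1w+mv_1+q_1v_1\ge0,\qquad \beta_*mw+q_2w-mv_2+q_2v_2\ge0.$$

Equivalently,

$$\frac{v_2(m-q_2)}{q_2+\beta_*m}\le w\le\frac{v_1(q_1+m)}{q_1-\beta_*m},$$

which gives (8).

For sharpness, use (4) with $q^*=q_1$, $K_{\mathrm P}=0$ and $g=g_\beta$, where $\beta=q_2/q_1$. Its stem speed is bounded for bounded flows. By Lemma 1, it is passive at the steady states $(\bar x,\bar u)=(1,1)$ and $(-\beta,\rho)$. For these, $v_2/v_1=\rho\beta^2$, which is unbounded in $\rho$.
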